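# Backward Responsibility in Planar Transition Systems with Few Feedback States

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward responsibility scores the states of a transition system by their power to avert an observed safety violation. Its pessimistic version is #P-hard to compute. The notion was introduced with railway layouts as examples, and such layouts can often be drawn with few crossings or none. We ask whether this geometry makes responsibility easier to compute.

We show that it does. Consider a system with $n$ states whose graph has Euler genus $g$, and in which some set of $f$ states contains all bad states and meets all cycles, including self-loops. For every general power index, the pessimistic responsibility of a state can be computed exactly in time $n^{O(f+g)}$, up to a factor polynomial in the input size. In particular, the problem takes polynomial time for acyclic, crossing-free stations with the platforms on the boundary and one target platform, although these have unbounded treewidth.

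For the Shapley and Banzhaf values, the dependence on both parameters is necessary. With an unrestricted set of target platforms, the problem is #P-hard on stations. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(f)$ even when $g=0$, nor to $o(g)$ even when $f=2$.

## 1 Introduction

A counterexample shows that a system can fail, but not which decisions mattered. Baier et al. (2024) measure this with a cooperative game whose players are the states. A coalition wins if it can keep the system safe while the other states on the counterexample repeat their observed moves and all remaining states act as adversaries. A power index, such as the Shapley value, turns this game into the *pessimistic backward responsibility* of each state. They prove that deciding positivity is NP-complete and that computing the value is #P-hard. Their exact algorithm takes exponential time.

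Their introductory example and their case study of Dresden Central Station are both track layouts. This suggests a question: *is responsibility still hard to compute when the system can be laid out on the ground?*

```
             1
           /   \
          2     3
         / \   / \
        4    5    6
       / \  / \  / \
     P1   P2   P3   P4
      ✗    ✓    ✗    ✗
```
*Figure 1: A station with six switches. Trains run downwards from switch 1, and P2 is the only acceptable platform.*

Suppose that a train in Figure 1 took the route $1\,3\,6\,\mathrm{P4}$. The minimal winning coalitions are $\{3,5\}$, $\{1,2,4\}$, $\{1,2,5\}$ and $\{1,4,5\}$. The Shapley responsibilities of switches $1,\dots,6$ are $\frac15,\frac7{60},\frac15,\frac7{60},\frac{11}{30},0$.

Now enlarge the triangle, keeping a single acceptable platform. Whatever the coalition, a winning switch has a winning successor and a losing switch has a losing successor. Every switch is therefore joined to a platform by a path of switches of its own kind. Paths of different kinds cannot cross, so the winning switches in each row form an interval. The exponentially many coalitions thus produce only quadratically many patterns in a row. We extend this observation to arbitrary layouts, to systems with cycles and to other surfaces.

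**Main Contributions:** Let $f$ and $g$ be as in the abstract.

- We compute the pessimistic responsibility of an individual state, for any general power index, in time $(f+1)^{O(f+g)}n^{2(f+g)}$ times a polynomial in the input size (Theorem 7). Branching degree, treewidth and counterexample length are unrestricted. The algorithm does not need a drawing.
- For the Shapley and Banzhaf values, we prove that the problem on stations of out-degree at most three is #P-hard, and #W[1]-hard when parameterised by $f$. Under the Exponential Time Hypothesis (ETH), the exponent's linear dependence on each of $f$ and $g$ is optimal (Theorem 10 and Corollary 15).

**Other Related Work:** Forward responsibility, which uses no counterexample, is due to Mascle et al. (2021). Baier, Klüppelholz and Lehmann (2024) ascribe responsibility to actors, with an algorithm exponential in their number. Baier et al. (2025) treat further objectives and give a refinement algorithm that is effective when few states are responsible. Bahmani et al. (2026) study *random arena games*, in which coins determine the owners of the states before play begins, and show that computing the winning probability is #P-complete. Our upper bound also holds for forward responsibility and for random arena games, in both cases with safety objectives (Corollary 9). We know of no earlier result on these problems that exploits an embedding.

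For related counting problems, planarity does not remove hardness. Two-terminal reliability is #P-hard on planar acyclic networks (Provan 1986), as are Banzhaf values in planar spanning connectivity games (Aziz et al. 2009).

Several of our tools come from elsewhere. Tracking intervals of equal values is a classical way to evaluate a single monotone planar circuit (Goldschlager 1980). We use the same phenomenon to sum over all choices of gate types, with a recursion that is a form of component caching (Bacchus, Dalmao and Pitassi 2009). The lower bound uses the correspondence between the one-dimensional voter model and annihilating random walks (see Liggett 1985), polynomial interpolation (Valiant 1979), and a variant of the padding argument of Aziz et al. (2009).

## 2 Preliminaries

*Transition systems.* A transition system $(S,\to,s_0,\mathit{Bad})$ has a set $S$ of $n$ states, a transition relation, an initial state and a set of bad states. Every state $u$ has a non-empty set $\mathrm{Post}(u)$ of successors. We call $u$ a *terminal* if $\mathrm{Post}(u)=\{u\}$. A *counterexample* is a path $\rho=\rho_0\dots\rho_\ell$ from $s_0$ without repeated states, in which $\rho_\ell$ is the only bad state.

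*The pessimistic game.* For a coalition $C\subseteq S$, put $\mathrm{Post}_C(u)=\{\rho_{i+1}\}$ if $u=\rho_i\notin C$ for some $i<\ell$. Otherwise put $\mathrm{Post}_C(u)=\mathrm{Post}(u)$. Player *Safe* moves in the states of $C$ and player *Reach* moves in all others, always to a state in $\mathrm{Post}_C(u)$. We set $v_{\mathrm{pes}}(C)=1$ if *Safe* can avoid $\mathit{Bad}$ forever from $s_0$, and $v_{\mathrm{pes}}(C)=0$ otherwise.

*General power indices.* A pair $(C,s)$ is *critical* if $v_{\mathrm{pes}}(C)=0$ and $v_{\mathrm{pes}}(C\cup\{s\})=1$. Let $N_i(s)$ be the number of critical pairs $(C,s)$ with $|C|=i$. A general power index $\mathcal R$ is given by rational weights $p_0,\dots,p_{n-1}$ with $\sum_i\binom{n-1}{i}p_i=1$. The *pessimistic responsibility* of $s$ is
$$\mathcal R(v_{\mathrm{pes}},s)=\sum_{i=0}^{n-1}p_iN_i(s).$$
The Shapley value $\mathcal S$ has $p_i=i!(n-1-i)!/n!$, and the Banzhaf value $\mathcal B$ has $p_i=2^{1-n}$.

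Let $I_s(t)=\sum_iN_i(s)t^i(1-t)^{n-1-i}$. This is the probability that $(C,s)$ is critical when every other state joins $C$ independently with probability $t$. We have
$$\mathcal B(v_{\mathrm{pes}},s)=I_s(\tfrac12),\qquad \mathcal S(v_{\mathrm{pes}},s)=\int_0^1I_s(t)\,dt.\tag{1}$$

*Parameters.* Let $G$ be the undirected graph underlying the system. Its *Euler genus* $g$ is the least Euler genus of a surface on which it can be drawn without crossings. Planar graphs have $g=0$, and a plane drawing with $c$ crossings gives $g\le c$. We use standard facts about embeddings from Mohar and Thomassen (2001).

A *feedback set* is a set of states that contains $\mathit{Bad}$ and meets every directed cycle, including self-loops. We write $f$ for the least size of a feedback set.

*Stations.* A *station* is a transition system with three properties:

- its only cycles are the self-loops of terminals;
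- all bad states are terminals;
- $G$ is drawn without crossings in a disc, with $s_0$ and all terminals on the boundary.

In a station, $g=0$ and $f$ is the number of terminals. A *block* is a maximal run of terminals, consecutive around the boundary, that are all bad or all non-bad. Figure 1 has two blocks.

## 3 Winning Regions in Embedded Systems

Fix a system, a counterexample and a feedback set $F$ of size $f$. Enumerate $S\setminus F$ as $u_1,\dots,u_m$ so that
$$\mathrm{Post}(u_j)\subseteq F\cup\{u_1,\dots,u_{j-1}\}.$$

To count winning coalitions, we need exactly one certificate for each of them. For $r\colon S\to\mathbb N\cup\{\infty\}$, define
$$\mathrm{best}_C(u,r)=\begin{cases}\max\{r(w):w\in\mathrm{Post}(u)\}&\text{if }u\in C,\\ \min\{r(w):w\in\mathrm{Post}_C(u)\}&\text{if }u\notin C.\end{cases}$$
This value depends on $C$ only through the membership of $u$, and it always equals the value of some successor of $u$. Put $D=\{0,\dots,f-1,\infty\}$.

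**Lemma 1 (Ranks).** For every coalition $C$, the equations
$$r(u)=\begin{cases}0&\text{if }u\in\mathit{Bad},\\ 1+\mathrm{best}_C(u,r)&\text{if }u\in F\setminus\mathit{Bad},\\ \mathrm{best}_C(u,r)&\text{if }u\notin F\end{cases}\tag{2}$$
have exactly one solution $r_C\colon S\to\mathbb N\cup\{\infty\}$. Its values lie in $D$, and $v_{\mathrm{pes}}(C)=1$ if and only if $r_C(s_0)=\infty$.

*Proof.* The right-hand side is a monotone map on a complete lattice, so a solution exists.

Let $r$ and $r'$ be solutions. We show $\min(r,j)=\min(r',j)$ by induction on $j$. The case $j=0$ is trivial. Truncation commutes with minima and maxima, so for $u\in F\setminus\mathit{Bad}$,
$$\min(r(u),j+1)=1+\mathrm{best}_C(u,\min(r,j)),$$
and likewise for $r'$. The truncations at $j+1$ therefore agree on $F$. By the third equation, they then agree on $u_1,\dots,u_m$ in turn. Hence $r=r'$.

Every value of $r_C$ occurs on $F$, because a state outside $F$ has a successor of the same rank and no cycle avoids $F$. If a finite value $j>0$ occurs, it occurs on $F\setminus\mathit{Bad}$, so $j-1$ occurs too. The finite values thus form an initial segment of $\mathbb N$ with at most $f$ elements.

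A state of infinite rank is not bad. From such a state, *Safe* can move to a state of infinite rank and *Reach* must do so. Hence *Safe* wins. From a state of finite rank, let *Reach* always choose a minimising successor. Until $\mathit{Bad}$ is reached, the rank never increases, and it decreases after each visit to $F$. Every infinite play visits $F$ infinitely often, so *Reach* wins. ∎

Outside $F$, ranks are only copied. This restricts the patterns that can appear around a connected set of states.

**Definition 2 (Admissible patterns).** Let $K\subseteq S\setminus F$ be non-empty and connected in $G$. Let $\partial K$ be the set of successors of states in $K$ that lie outside $K$. A map $\varphi\colon\partial K\to D$ is *admissible* if it extends to a set $A$, with
$$F\cup\partial K\subseteq A\subseteq S\setminus K,$$
in such a way that every state of $A\setminus F$ has a successor in $A$ with the same value.

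**Lemma 3 (Few patterns).** Put $q=2(f+g-1)$. For every $K$ as in Definition 2, there is a cyclic order on $\partial K$ along which every admissible map changes its value at most $q$ times. In particular, there are at most $(f+1)(fn)^q$ admissible maps.

*Proof.* Embed $G$ in a surface of Euler genus $g$. Choose a spanning tree of $G[K]$ and, for each $x\in\partial K$, one edge $e_x$ from $K$ to $x$. Contract the tree to a vertex $z$. The order of the edges $e_x$ around $z$ defines a cyclic order on $\partial K$.

Let $\varphi$ be admissible, with an extension to $A$. For each state of $A\setminus F$, choose a successor in $A$ with the same value. No cycle avoids $F$, so the chosen edges partition $A$ into $f$ trees, each containing one state of $F$. The extension is constant on each tree.

Keep the $f'\le f$ trees that meet $\partial K$ and contract each to a vertex. Delete everything except these vertices, $z$ and the edges $e_x$. The result is a connected bipartite multigraph with $f'+1$ vertices and $|\partial K|$ edges. The order around $z$ has not changed. The drawing determines a cellular embedding of this multigraph, with the same order, in a surface of Euler genus $g'\le g$.

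Let the facial walks have lengths $2h_1,\dots,2h_t$. The $i$-th walk passes through $z$ exactly $h_i$ times, and these passages correspond to the consecutive pairs in the cyclic order. Since $\sum_i h_i=|\partial K|$, Euler's formula gives
$$\sum_{i=1}^t(h_i-1)=|\partial K|-t=f'+g'-1.$$
If $h_i=1$, both edges at the passage through $z$ lead to the same tree, so $\varphi$ does not change there. The number of changes is therefore at most
$$\sum_{i:\,h_i\ge2}h_i\le2\sum_{i=1}^t(h_i-1)\le q.$$

Such a map is determined by its first value and by the position and new value of each change. This leaves at most $(f+1)(1+(n-1)f)^q\le(f+1)(fn)^q$ possibilities. ∎

**Example 4.** Suppose that the system is planar, and that its only cycles are the self-loops at one non-bad terminal and at the only bad state, which is also a terminal. Then $f=2$ and $q=2$. Around any connected set $K$, an admissible pattern consists of at most two cyclic intervals. The two terminals need not share a face.

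## 4 Algorithms

The *computation problem* asks for $\mathcal R(v_{\mathrm{pes}},s)$, given a system, a counterexample, a state $s$ and the weights of $\mathcal R$. The *positivity* and *threshold problems* ask whether this value exceeds $0$ or a given rational number, respectively. We write
$$T(n,f,g)=(f+1)^{O(f+g)}\,n^{2(f+g)}\cdot\mathrm{poly}(\text{input size}),$$
where the polynomial does not depend on $f$ or $g$.

### 4.1 Few Feedback States

A smallest feedback set can be found by exhaustive search in time $n^{f+O(1)}$, so we assume that $F$ is known. Give each state $u$ two weights $\omega_u^+,\omega_u^-\in\mathbb Q[X]$ as part of the input. For $B\subseteq U\subseteq S$, write
$$\omega_U(B)=\prod_{u\in B}\omega_u^+\prod_{u\in U\setminus B}\omega_u^-.$$

We first treat the ranks on $F$ as given. For $\alpha\colon F\to D$ and $B\subseteq S\setminus F$, let $r_{\alpha,B}$ be the unique extension of $\alpha$ that satisfies $r(u)=\mathrm{best}_B(u,r)$ for all $u\notin F$. Square brackets denote truth values in $\{0,1\}$.

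**Lemma 5.** Given $\alpha$ and a list $L(u)\subseteq D$ for each state $u$, the sum
$$\sum_{B\subseteq S\setminus F}\omega_{S\setminus F}(B)\prod_{u\in S}[r_{\alpha,B}(u)\in L(u)]$$
can be computed in time $T(n,f,g)$.

*Proof.* The conditions for $u\in F$ are checked directly. Let $K_j$ be the component of $u_j$ in $G[\{u_j,\dots,u_m\}]$. The following facts hold.

1. $\mathrm{Post}(u_j)\subseteq\partial K_j$.
2. Each component of $G[K_j\setminus\{u_j\}]$ equals $K_i$, where $u_i$ is its first state. Call these indices $i$ the *children* of $j$. They satisfy $\partial K_i\subseteq\partial K_j\cup\{u_j\}$.
3. Each component of $G-F$ equals some $K_j$ with $\partial K_j\subseteq F$.

A map $\varphi\colon\partial K_j\to D$ and a set $B\subseteq K_j$ determine values on $K_j$ through the third equation of (2). Let $Z(j,\varphi)$ be the sum of $\omega_{K_j}(B)$ over those $B$ for which all these values lie in their lists. The required sum is the product of $Z(j,\alpha|_{\partial K_j})$ over the components $K_j$ of $G-F$.

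By fact 1, $\varphi$ determines the value $d^+$ of $u_j$ when $u_j\in B$, and its value $d^-$ when $u_j\notin B$. Let $\varphi^\pm$ extend $\varphi$ by $u_j\mapsto d^\pm$. There are no transitions between different children, so
$$Z(j,\varphi)=\sum_{\sigma\in\{+,-\}}\omega_{u_j}^\sigma\,[d^\sigma\in L(u_j)]\prod_{i\text{ child of }j}Z\bigl(i,\varphi^\sigma|_{\partial K_i}\bigr).$$
We evaluate this recursion and store every result for reuse.

Only admissible maps occur as arguments. For the initial calls, take $A=F$. If $A$ witnesses that $\varphi$ is admissible for $K_j$, then $A\cup\{u_j\}$ is a witness for each recursive call, because $d^\sigma$ is the value of a successor of $u_j$.

By Lemma 3, at most $n(f+1)(fn)^q$ values are computed. Each is a sum of at most $2^n$ products that contain at most one weight per state. It therefore has polynomial encoding length, and each step of the recursion takes polynomial time. ∎

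**Proposition 6.** The sum $W=\sum_{C\subseteq S}v_{\mathrm{pes}}(C)\,\omega_S(C)$ can be computed in time $T(n,f,g)$.

*Proof.* Enumerate the sets $C_F\subseteq F$ and the maps $\alpha\colon F\to D$ that vanish exactly on $\mathit{Bad}$. Let $C=C_F\cup B$ with $B\subseteq S\setminus F$. By Lemma 1, there is exactly one $\alpha$ for which $r_{\alpha,B}$ solves (2). With $\infty-1=\infty$, this gives
$$v_{\mathrm{pes}}(C)=\sum_\alpha[r_{\alpha,B}(s_0)=\infty]\prod_{u\in F\setminus\mathit{Bad}}[\mathrm{best}_{C_F}(u,r_{\alpha,B})=\alpha(u)-1].$$
For any non-empty finite family of values $r(w)$,
$$[\max_w r(w)=d]=\prod_w[r(w)\le d]-\prod_w[r(w)<d].$$
The same identity holds for minima with the inequalities reversed.

Substitute these identities and multiply out. For fixed $C_F$ and $\alpha$, we obtain a signed sum of at most $2^f$ terms, each of which restricts every state to a list independent of $B$. Lemma 5 sums each term over $B$, and we multiply the result by $\omega_F(C_F)$. At most $(4(f+1))^f$ applications of the lemma are needed. ∎

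**Theorem 7.** The pessimistic positivity, threshold and computation problems can be solved in time $T(n,f,g)$. In particular, they are solvable in polynomial time on every class of systems in which $f$ and $g$ are bounded.

*Proof.* Put $\omega_s^+=1$ and $\omega_s^-=-1$. For $u\ne s$, put $\omega_u^+=X$ and $\omega_u^-=1$. Since $v_{\mathrm{pes}}$ is monotone,
$$W=\sum_{C\subseteq S\setminus\{s\}}\bigl(v_{\mathrm{pes}}(C\cup\{s\})-v_{\mathrm{pes}}(C)\bigr)X^{|C|}=\sum_iN_i(s)X^i.$$
Proposition 6 yields all $N_i(s)$, and hence the responsibility. ∎

For stations, the number of blocks can replace the number of terminals.

**Corollary 8.** In a station with $d$ given blocks, pessimistic responsibility can be computed in time $T(n,d,0)$. For stations with exactly one non-bad terminal, it can be computed in polynomial time.

*Proof.* For each block, add a terminal outside the disc and redirect the self-loops of the block to it. Make the new terminal bad if the block was bad, remove the old terminals from $\mathit{Bad}$, and extend the counterexample by one step. The new system is planar and has $f=d$, and the same subsets of the old states win. Use the weights from the proof of Theorem 7 on the old states, and $\omega^+=0$, $\omega^-=1$ on the new ones. With exactly one non-bad terminal, the blocks are that terminal and the set of all others. ∎

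**Corollary 9.** For safety objectives, the following can also be computed in time $T(n,f,g)$:

1. the forward responsibility of a state, for any general power index;
2. the probability that *Safe* wins when each state $u$ is assigned to her independently with a given rational probability $t_u$.

*Proof.* These settings use $\mathrm{Post}_C=\mathrm{Post}$. The proofs above only require that $\mathrm{Post}_C(u)$ be a non-empty subset of $\mathrm{Post}(u)$ determined by whether $u\in C$. For the second claim, take $\omega_u^+=t_u$ and $\omega_u^-=1-t_u$. ∎

### 4.2 Many Terminals

We now show that the exponent has to grow, even in stations. We use three known facts about $k$-cliques in a graph $(V,E)$. Counting them is #P-hard when $k$ is part of the input (Valiant 1979), and #W[1]-hard with parameter $k$ (Flum and Grohe 2004). Under ETH, their existence cannot be decided in time $\eta(k)|V|^{o(k)}$ for any computable function $\eta$ (Chen et al. 2006). Hardness refers to Turing reductions.

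**Theorem 10.** Let $\mathcal R$ be the Shapley or the Banzhaf value. On stations of out-degree at most three, the pessimistic computation problem for $\mathcal R$ is #P-hard, and #W[1]-hard with parameter $f$. Under ETH, it cannot be solved in time $\eta(f)n^{o(f)}$ for any computable $\eta$.

The proof counts $k$-cliques in polynomial time using an oracle for $\mathcal R$ on such stations with $k+3$ terminals. Each boundary between winning and losing states stores a pair of vertices in its position. We first describe how to program these boundaries.

**Definition 11 (Token programs).** A *configuration* $x$ assigns a bit to each of the *cells* $0,\dots,M$, with $x_0=0$. *Gap* $i$ lies between cells $i-1$ and $i$. It holds a *token* if these cells differ. A configuration is determined by its tokens.

Two adjacent gaps $a,b$ share a cell. Let $x'$ be $x$ with that cell flipped, which toggles both gaps. The following *instructions* are linear maps on formal linear combinations of configurations:

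- $\mathrm{Move}_\lambda(a,b)$ maps $x$ to $\lambda x+(1-\lambda)x'$ if $a$ holds a token, and fixes $x$ otherwise.
- $\mathrm{Mix}(a,b)$ maps $x$ to $\frac12(x+x')$ if $a$ or $b$ holds a token, and fixes $x$ otherwise.

A *program* $P$ is a sequence of instructions, and $P(x)$ is the result of applying them to $x$ in order. Given *output cells* $c_1<\dots<c_k$, put
$$\psi(x)=\prod_{i=1}^k\left(1-\frac{x_{c_i}}2\right)$$
and extend $\psi$ linearly.

**Lemma 12 (From programs to stations).** Let $x^0$ have $k$ tokens, let $k$ output cells be given, and let $P$ use only $\mathrm{Mix}$ and $\mathrm{Move}_{1/2}$. Then $\psi(P(x^0))$ can be computed in polynomial time with an oracle for either $\mathcal B$ or $\mathcal S$ on stations with $k+3$ terminals and out-degree at most three.

*Proof. Construction.* Create a terminal for each of the $k+1$ maximal constant intervals of $x^0$. It is bad exactly if the interval has value $0$. For each cell, create a state whose only successor is the terminal of its interval. This is the *current state* of the cell.

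Process the instructions in order. An instruction on gaps $a,b$ with shared cell $c$ creates a new current state for $c$. For $\mathrm{Move}_{1/2}(a,b)$, its successors are the previous current states of the two cells bordering $a$. For $\mathrm{Mix}(a,b)$, they are the previous current states of $c-1$, $c$ and $c+1$.

Finally, add a path $\rho_0\to\dots\to\rho_{k+1}$ of new states, where $\rho_0$ is initial and $\rho_{k+1}$ is a bad terminal. This path is the counterexample. Add a transition from $\rho_0$ to a new non-bad terminal $\checkmark$. For $1\le i\le k$, add a transition from $\rho_i$ to the final state of cell $c_i$. Put $s=\rho_0$.

*Drawing.* Place the states of each cell on a vertical line, from bottom to top in order of creation. An edge between neighbouring lines joins the two states that are topmost when it is created, so no two edges cross. Place the interval terminals below the lines. Place the counterexample from left to right above them, with $\checkmark$ to the left of $\rho_0$. The initial state and all terminals lie on the outer face, so the system is a station.

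*Banzhaf value.* Choose a coalition $C\subseteq S\setminus\{s\}$ uniformly at random. Label a state of a cell with $1$ if *Safe* wins from it, and with $0$ otherwise. If all successors of such a state $u$ have the same label, then $u$ has that label. Otherwise its label is $[u\in C]$, a fair bit independent of all earlier labels. These are the rules of $\mathrm{Move}_{1/2}$ and $\mathrm{Mix}$, so the labels of the final current states have distribution $P(x^0)$.

The coalition $C\cup\{s\}$ always wins. The coalition $C$ wins exactly if, for some $1\le i\le k$, it contains $\rho_i$ and the final state of $c_i$ has label $1$. Hence $\mathcal B(v_{\mathrm{pes}},s)=\psi(P(x^0))$.

*Shapley value.* Let $n$ and $I_s$ refer to the station just built. For $0\le j<n$, prepend a path of $j$ new states to the counterexample, and give each of them a further transition to $\checkmark$. Drawing this path vertically above $\rho_0$ shows that the result is again a station with $k+3$ terminals.

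A pair $(C,s)$ is now critical exactly if $C$ contains no new state and the pair was critical before. By (1), the oracle returns
$$\int_0^1(1-t)^jI_s(t)\,dt.$$
Write $I_s(t)=\sum_{i<n}e_i(1-t)^i$. The answers give a linear system for the $e_i$ whose matrix is the invertible Hilbert matrix $(1/(i+j+1))_{i,j<n}$. We solve it and evaluate $I_s(\frac12)$. ∎

Interpolation gives access to parameters that are not probabilities.

**Lemma 13.** Suppose instead that every $\mathrm{Move}$ in $P$ has one of five indeterminates as its parameter. With either oracle from Lemma 12, the polynomial $\psi(P(x^0))$ can be computed in polynomial time.

*Proof.* Once $\mathrm{Move}_{1/2}(a,b)$ has flipped the shared cell, gap $a$ is empty. Repeating this instruction $j$ times therefore implements $\mathrm{Move}_{2^{-j}}(a,b)$. The polynomial has degree at most $|P|$ in each variable. Evaluate it on $\{2^{-1},\dots,2^{-|P|-1}\}^5$ using Lemma 12, and interpolate. ∎

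We may thus use the parameters $-1,0,\frac12,2$ and one indeterminate $y$.

No instruction increases the number of tokens. Starting from $k$ tokens, we can therefore calculate modulo the span of the configurations with fewer than $k$ tokens. We describe a configuration locally by listing its occupied gaps among those under consideration. The instructions then read
$$\begin{aligned}\mathrm{Move}_\lambda(a,b)&:\quad a\mapsto\lambda a+(1-\lambda)b,&&b\mapsto b,&&ab\mapsto\lambda\,ab,\\ \mathrm{Mix}(a,b)&:\quad a\mapsto\tfrac12(a+b),&&b\mapsto\tfrac12(a+b),&&ab\mapsto\tfrac12ab.\end{aligned}$$
They do nothing if both gaps are empty.

**Lemma 14 (Gadgets).** Modulo configurations with fewer than $k$ tokens, there are programs of constant length, with parameters in $\{-1,0,\frac12,2\}$, that act as follows.

1. For adjacent gaps $a,b$, the program $\mathrm{Swap}$ maps $a\mapsto b$ and $b\mapsto a$.
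2. For consecutive gaps $a,z,b$, the program $\mathrm{Kill}$ maps $a\mapsto a$, $b\mapsto b$ and $ab\mapsto0$.

Both do nothing if all their gaps are empty.

*Proof.* Let $\mathrm{Swap}$ consist of $\mathrm{Move}_2(a,b)$, $\mathrm{Move}_{-1}(b,a)$ and $\mathrm{Move}_{1/2}(a,b)$. Its steps are
$$a\mapsto2a-b\mapsto b\mapsto b,\qquad b\mapsto b\mapsto2a-b\mapsto a.$$
The following table defines $\mathrm{Kill}$ and gives the result after each instruction.

| Instruction | from $a$ | from $b$ | from $ab$ |
|---|---|---|---|
| $\mathrm{Move}_2(a,z)$ | $2a-z$ | $b$ | $2ab-zb$ |
| $\mathrm{Mix}(z,b)$ | $2a-\frac12(z+b)$ | $\frac12(z+b)$ | $az+ab-\frac12zb$ |
| $\mathrm{Move}_2(b,z)$ | $2a-b$ | $b$ | $2ab-zb$ |
| $\mathrm{Move}_{-1}(z,a)$ | $2a-b$ | $b$ | $zb$ |
| $\mathrm{Move}_0(z,b)$ | $2a-b$ | $b$ | $0$ |
| $\mathrm{Move}_{1/2}(a,z)$ | $a+z-b$ | $b$ | $0$ |
| $\mathrm{Move}_0(z,b)$ | $a$ | $b$ | $0$ |

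∎

*Proof of Theorem 10.* Let $(V,E)$ be a simple graph with $\kappa$ cliques of size $k$, where $2\le k\le|V|$. By adding isolated vertices, assume that $V$ is the set of all bit strings of some length.

*Registers.* Arrange $k$ *registers* of $|V|^2$ consecutive gaps each, with one spare gap between neighbouring registers. Label the gaps of each register by $V\times V$, giving the first gap the all-zero label. Let $x^0$ have a token in the first gap of each register and no others.

When every register holds exactly one token and the spare gaps are empty, we say that register $i$ stores the label $(v_i,w_i)$ of its token. Modulo configurations with fewer than $k$ tokens, the following operations preserve the span of such configurations. Each has a program of polynomial length.

- **Permute.** Any permutation of the gaps of one register is a product of at most $|V|^4$ adjacent swaps. Conjugating by a permutation implements $\mathrm{Move}_\lambda(a,b)$ for any two distinct gaps of the register.
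- **Clear and randomise.** Fix a bit position of the labels. Pair each label $a_0$ having bit $0$ there with the label $a_1$ that differs only in this bit. Applying $\mathrm{Move}_0(a_1,a_0)$ to all pairs clears the bit. Then applying $\mathrm{Move}_{1/2}(a_0,a_1)$ to all pairs makes it uniformly random. In this way, $v_i$ or $w_i$ can be replaced by a fresh uniform vertex.
- **Test.** Fix one label in register $i$ and one in register $i+1$. Permute the corresponding gaps next to the spare gap between the registers, apply $\mathrm{Kill}$, and undo the permutations. This maps configurations storing that pair of labels to zero and fixes the others. Repeating it enforces any condition on two neighbouring registers, and hence also any condition on one register.

*Counting cliques.* Let $P$ be the following program.

1. Randomise $v_1,\dots,v_k$.
2. For $j=1,\dots,k$, randomise $w_1,\dots,w_k$ and test that
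   - $w_i=w_{i+1}$ for all $i<k$,
   - $w_j=v_j$, and
   - $\{v_i,w_i\}\in E$ for all $i\ne j$.
3. Clear all bits.

In round $j$, only the choice $w_1=\dots=w_k=v_j$ can pass the tests. It passes exactly if $v_j$ is adjacent to every other $v_i$. Therefore
$$P(x^0)=\frac{k!\,\kappa}{|V|^{k+k^2}}\,x^0+R,\tag{3}$$
where $R$ is a linear combination of configurations with fewer than $k$ tokens.

*Removing $R$.* We now calculate exactly. Let $c_i$ be the index of the first gap of register $i$. Gaps $c_i$ and $c_i+1$ share cell $c_i$, and we take these $k$ cells as output cells. Let $Q$ consist of the instructions $\mathrm{Move}_y(c_i,c_i+1)$ for $1\le i\le k$.

These instructions act on disjoint pairs of gaps. For any configuration $x$, the value $\psi(Q(x))$ is thus a product of $k$ factors. If gap $c_i$ is empty, the $i$-th factor is independent of $y$. Otherwise it equals
$$1-\tfrac12\bigl(yx_{c_i}+(1-y)(1-x_{c_i})\bigr),$$
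which has slope $\pm\frac12$ in $y$. The coefficient of $y^k$ is therefore zero if $x$ has fewer than $k$ tokens, and $\pm2^{-k}$ if $x=x^0$. By (3), the coefficient of $y^k$ in $\psi(Q(P(x^0)))$ has absolute value
$$\frac{k!\,\kappa}{2^k|V|^{k+k^2}}.$$

Lemma 13 computes this coefficient, and hence $\kappa$. The reduction takes time polynomial in $|V|$, with an exponent independent of $k$, and every query has $f=k+3$. All three claims follow. ∎

The dependence on the genus is also necessary.

**Corollary 15.** Consider systems with exactly two terminals, one of which is the only bad state, and no cycles other than their self-loops. For the Shapley and Banzhaf values, the pessimistic computation problem on these systems is #P-hard, even if deleting the bad state makes the graph planar. Under ETH, it cannot be solved in time $\eta(g)n^{o(g)}$ for any computable $\eta$.

*Proof.* In each station queried above, identify all non-bad terminals. This can be done outside the disc, so it preserves planarity. Then identify all bad terminals. Each identification increases the Euler genus by at most two, so $g\le2(k+3)$. Deleting the bad state leaves a planar graph.

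Membership of a terminal never affects whether a coalition wins. The polynomial $I_s$ is therefore unchanged, and by (1) so are both responsibility values. ∎

## 5 Conclusion

Geometry makes pessimistic responsibility tractable when a few states contain the bad states and meet all cycles. Every other state copies its rank from a successor, and on a fixed surface this leaves only polynomially many patterns to consider. For the Shapley and Banzhaf values, the resulting exponent $O(f+g)$ is optimal up to a constant factor under ETH, because each additional boundary between winning and losing states can store another vertex of a clique.

**Future Work:** The algorithm has not been implemented. It needs no embedding and is correct on every system, so it could also be tried on models that are far from planar. Our results concern individual states and do not cover state grouping, which couples distant parts of a layout. Our lower bounds concern exact values, and they leave open the complexity of the positivity problem for stations with arbitrarily many blocks.
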